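# Which Implicit Graph Neural Networks Minimize an Energy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit graph neural network (IGNN) defines node embeddings by a fixed-point equation, while an unfolded one (UGNN) obtains them by minimizing a sum of node and edge terms. The second description is generally thought to require symmetric propagation weights. We ask whether this remains true when the energy may have hidden node variables and nonsmooth edge terms, and find that the answer depends on the degrees of the graph. On graphs of maximum degree $\Delta$, every IGNN with a standard activation and $\lambda_{\rm pf}(|W|)<1/\Delta$ is computed *exactly* by minimizing an explicit convex energy, and its own layers descend that energy. This covers finite-depth graph convolutional networks with arbitrary weights. Among energies that grow linearly away from the solution, we prove a matching lower bound on the width and show that the threshold $1/\Delta$ is optimal up to a factor $4+o(1)$. In contrast, when one strongly convex energy must serve all degrees, hidden variables and nonsmoothness gain nothing. For invertible $W$ and a non-affine activation, such an energy exists if and only if $W$ becomes symmetric after rescaling the channels.

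## 1 Introduction

Two families of graph neural networks propagate information over long distances by defining their embeddings indirectly. IGNNs (Gu et al., 2020) solve a fixed-point equation whose weight matrix need not be symmetric. UGNNs descend an energy built from node and edge terms, which supplies both an interpretation of the embeddings and a certificate of progress (Liu et al., 2021; Di Giovanni et al., 2023; Zheng et al., 2024).

Yang et al. (2021) compared the two and identified weight symmetry as the main restriction on UGNNs. They observed that $Y\mapsto YW$ is not a gradient for general $W$, expected a similar obstruction for nonsmooth functions, and doubted that any interpretable energy underlies an asymmetric fixed point. They also gave a sufficient condition for a wider UGNN to reproduce a nonlinear IGNN, and left open whether a necessary condition can be found.

Other positive results either retain symmetry or give up exactness. Xie et al. (2023) find energies for equilibrium layers with transposed weights, and Zheng et al. (2024) treat message functions that are gradients of an edge term. Weak-feedback constructions approximate feedforward networks by energy minimizers, with an error that vanishes only in a limit (Xie and Seung, 2003; Scellier and Mishra, 2023). Exact convex formulations of asymmetric fixed points do exist, such as the linear program of dynamic programming (d'Epenoux, 1963) and gap functions (Auchmuty, 1989). On a graph, however, each of their terms couples an entire neighborhood, so they are not sums over nodes and edges.

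We therefore ask: *which IGNNs are exactly the minimizers of a node-and-edge energy, when hidden variables and nonsmooth terms are allowed?* After fixing notation in Section 2, we construct such energies in Section 3 and examine their optimality in Section 4. Section 5 removes the degree bound. Proofs are deferred to the Appendix. Our contributions are as follows:

- On bounded-degree graphs, we give a convex energy whose unique minimizer contains the fixed point of any weakly coupled IGNN, symmetric or not. For feedforward networks there is no restriction on the weights.
- We show that nonsmoothness is necessary. For energies with linear growth, we prove a matching lower bound on the width and a bound of matching order on the coupling strength. The latter holds even for nonconvex energies on arbitrary state spaces.
- We give a necessary and sufficient condition for one strongly convex energy, of any width and without smoothness, to reproduce an IGNN on all graphs. This answers the open question of Yang et al. (2021) for strongly convex energies with graph-independent parameters. We also correct their equivalence theorem for linear activations.

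## 2 Basic Setup

Graphs are finite and simple, with no isolated nodes. We write $n_i$ for the degree of node $i$ and $P_{ij}=A_{ij}/n_i$ for the mean aggregator, which on regular graphs equals the symmetrically normalized adjacency matrix. Node embeddings are row vectors. An IGNN outputs the solution $Y^*\in\mathbb R^{n\times d}$ of

$$Y=T(Y)\triangleq\sigma(PYW+X),\tag{1}$$

where $X$, the output of the base predictor, ranges over $\mathbb R^{n\times d}$. The activation $\sigma$ acts entrywise and is nondecreasing, nonconstant and 1-Lipschitz.

We assume throughout that $\lambda_{\rm pf}(|W|)<1$ or $\|W\|_2<1$. Here $|W|$ is the entrywise absolute value and $\lambda_{\rm pf}$ is the Perron–Frobenius eigenvalue. Then $T$ contracts the maximum over nodes of a weighted $\ell_1$ norm or of the Euclidean norm, uniformly in the graph.

A *pairwise energy* of width $d'$ assigns a state $h_i\in\mathbb R^{d'}$ to each node and has the form

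$$\ell(H;X)=\sum_i n_iV(h_i;x_i)+\sum_{\{i,j\}\in\mathcal E}U(h_i,h_j),\tag{2}$$

where the edge term is unchanged when its endpoints are swapped. It is *degree-aware* if $V$ and $U$ may also depend on the degrees of the nodes involved, as a normalized Laplacian does. Otherwise it is *degree-free*. No node identifiers or edge orientations are available.

The energy *realizes* (1) on a class of graphs if there is a node-wise readout $g$ such that, for every graph in the class and every $X$, the minimum is attained and every minimizer has $g(h_i)=y_i^*$. The realization is *sharp* (cf. Burke and Ferris, 1993) if, for some $\kappa>0$ independent of the graph and of $X$,

$$\ell(H;X)-\min\ell(\cdot\,;X)\ \ge\ \kappa\sum_i|g(h_i)-y^*_i|\qquad\text{for all }H.\tag{3}$$

A sharp realization stays exact when small forces act on its outputs, for instance from further terms that read them.

## 3 A Convex Energy for Asymmetric Weights

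### 3.1 Energy Function Design

A quadratic edge term lets a node learn the mean of its neighbors, but that mean shifts as soon as another term pulls on it. We instead let each node learn the *sorted list* of its neighbors' values, using the quantile loss of Koenker and Bassett (1978). For $1\le k\le n$ and $t\in\mathbb R^n$, put

$$\varrho_{k,n}(z)=|z|+\frac{n+1-2k}{n}\,z\ \ge 0,\qquad \Gamma(t)=\sum_{j<l}|t_j-t_l|.$$

**Lemma 1.** *Let $t_{(1)}\le\dots\le t_{(n)}$ be the sorted entries of $t$. For all $s\in\mathbb R^n$,*

$$\sum_{k,j}\varrho_{k,n}(s_k-t_j)\ \ge\ \Gamma(t)+\sum_k|s_k-t_{(k)}|,$$

*with equality when $s_k=t_{(k)}$ for all $k$.*

The sorted list thus resists small forces without moving at all. The price is the term $\Gamma$, which pulls the neighbors toward one another.

We need a similar device for the activation. Call $\sigma$ *S-shaped* if it is convex on $(-\infty,\bar u]$ and concave on $[\bar u,\infty)$ for some $\bar u$. Examples are the identity, ReLU, leaky ReLU, ELU, tanh and the sigmoid. Define

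$$\psi(u)=\Big|\int_{\bar u}^u(1-\sigma')\Big|,\qquad \chi(y,u)=|y-\sigma(u)|+\psi(u).$$

The correction $\psi$ makes $\chi$ jointly convex. For ReLU, $\chi(y,u)=\max\{y-u,\,|u|-y\}$.

Now suppose $\Delta\lambda_{\rm pf}(|W|)<\gamma<1$. The vector $c=(\frac\gamma\Delta I-|W|)^{-1}\mathbf 1$ is positive, and the norm $\|y\|=\sum_ac_a|y_a|$ satisfies $\|yW\|\le\frac\gamma\Delta\|y\|$. Node $i$ holds an embedding and $\Delta$ slots, $h_i=(y_i,s_i^1,\dots,s_i^\Delta)$, each in $\mathbb R^d$. With $u_i=\frac1{n_i}\sum_{k\le n_i}s_i^kW+x_i$, set

$$\ell(Y,S)=\sum_i\Big[\Delta n_i\sum_ac_a\chi(y_{ia},u_{ia})+\sum_{k>n_i}\|s_i^k\|\Big]+\sum_i\sum_{j\sim i}\sum_{k\le n_i}\sum_ac_a\,\varrho_{k,n_i}(s^k_{ia}-y_{ja}).\tag{4}$$

This is a degree-aware pairwise energy of width $(\Delta+1)d$ with nonnegative terms. For ReLU, minimizing it is a linear program.

### 3.2 IGNN Layers as Descent Steps

Let $S(Y)$ fill the slots of each node with its neighbors' values, sorted in each channel and padded with zeros. Write $\|Y\|_{\mathcal G}=\sum_in_i\|y_i\|$ and $\|S\|=\sum_{i,k}\|s_i^k\|$.

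**Theorem 2.** *Let $\sigma$ be S-shaped, possibly differing between channels, and let $\Delta\lambda_{\rm pf}(|W|)<\gamma<1$. Each term of (4) is jointly convex in the states and inputs. On every graph of maximum degree at most $\Delta$, and for every $X$,*

$$\ell(Y,S)-\ell(Y^*,S(Y^*))\ \ge\ (1-\gamma)\big(\|Y-Y^*\|_{\mathcal G}+\|S-S(Y)\|\big).\tag{5}$$

*Hence (4) has a unique minimizer and sharply realizes (1) with $g(h_i)=y_i$. Moreover, $E(Y)\triangleq\min_S\ell(Y,S)$ satisfies*

$$E(T(Y))\ \le\ E(Y)-(1-\gamma)\|T(Y)-Y\|_{\mathcal G}.\tag{6}$$

By (6), the unmodified IGNN forward pass is a descent method for a convex graph energy, even if $W$ is skew-symmetric. Its layers are not gradient steps, so this is consistent with the observation of Yang et al. (2021).

On bounded inputs the energy can also be made strongly convex. Indeed, the minimizing states are then uniformly bounded, and sorting is nonexpansive in $\ell_1$. By (5), adding $\varepsilon\sum_in_i|h_i|^2$ leaves the minimizer unchanged for small $\varepsilon$, as in Mangasarian and Meyer (1979).

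**Corollary 3.** *For any $\Delta$, any S-shaped $\sigma$ and any weights, the graph convolutional network $Z^{(k)}=\sigma(PZ^{(k-1)}W^{(k)})$, $1\le k\le K$, is computed exactly by the unique minimizer of a convex degree-aware pairwise energy on all graphs of maximum degree at most $\Delta$.*

To see this, stack the layers into one IGNN, with the identity activation on block $0$ and $X=[Z^{(0)},0,\dots,0]$. Then $|W|$ is nilpotent and Theorem 2 applies. Yang et al. (2021, Section 6.2) recover such a network at one particular iterate of a UGNN, whereas here it appears at the minimizer. The coefficients $c_a$ may span a range exponential in $K$.

## 4 How Much Can the Construction Be Improved?

The energy (4) is nonsmooth, its width grows with $\Delta$, and it needs weak recurrent coupling. We consider these three costs in turn.

### 4.1 Smoothness and Width

**Proposition 4.** *Suppose (2) realizes (1) on all cycles, with $V$ and $U$ of class $C^2$, $V$ strongly convex in $h$, $U$ convex and $g$ differentiable. Then all eigenvalues of $W$ are real.*

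Thus no smooth energy of this kind realizes a scaled quarter-turn rotation, however small the scale and however large the width.

**Theorem 5.** *Let $W$ be invertible. Suppose a degree-aware pairwise energy sharply realizes (1) on the star with $\Delta$ leaves. Assume that its terms are finite and jointly convex in states and inputs, that $g$ is linear, and that a minimizer can be chosen as a locally Lipschitz function of $X$. Then $d'\ge(\Delta+1)d$.*

The energy (4) satisfies these hypotheses and attains the bound with equality.

### 4.2 Coupling Strength

**Theorem 6.** *Let $\Delta\ge6$, and let $\sigma$ have slope one on some interval. Suppose a degree-aware pairwise energy with finite nonnegative terms sharply realizes (1) on all graphs of maximum degree at most $\Delta$. The state space and readout may be arbitrary, and no convexity is assumed. Then every eigenvalue $w$ of $W$ satisfies*

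$$|w|\le\frac{2}{\lfloor\Delta/2\rfloor-2}\le\frac4{\Delta-5}.$$

For ReLU and nonnegative $W$, a sharp realization therefore exists when $\lambda_{\rm pf}(W)<1/\Delta$ and does not exist when $\lambda_{\rm pf}(W)>4/(\Delta-5)$. The same holds for multiples of signed permutation matrices, with $\lambda_{\rm pf}(|W|)$ in place of $\lambda_{\rm pf}(W)$.

The obstruction is that a pairwise energy cannot see which edges share an endpoint. Two nodes in the same state can trade neighbors at no cost, although the correct outputs change. By (3), every such trade lowers the minimum energy. Above the threshold, nested sequences of trades would release more energy than the graph contains.

## 5 Fixed-Point Equivalency Across All Degrees

### 5.1 A Necessary and Sufficient Condition

Call a degree-free energy *admissible* if:

- each $V(\cdot\,;x)$ is proper, lower semicontinuous and strongly convex;
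- $U$ is finite and convex;
- the readout is locally Lipschitz.

The width and the dependence on $x$ are arbitrary. On regular graphs this class contains the UGNN energies of Yang et al. (2021, Section 5.1), with the normalized Laplacian, any convex node penalty $\phi$, any base predictor, and symmetric weights satisfying $W_f\succ0$ and $W_f+2W_p\succ0$. To see this, move $\|h\|^2_{W_f-\varepsilon I}$ from $V$ to both ends of $U$. Convex robust edge penalties are also allowed.

Call channel $b$ *driven* if column $b$ of $W$ is nonzero. An undriven channel simply outputs $\sigma(x_{ib})$.

**Theorem 7.** *Let $\sigma$ be non-affine. Assume that $W$ is invertible, or that $\sigma'$ vanishes at some point, as it does for ReLU. The following are equivalent:*

1. *Some admissible energy realizes (1) on all graphs.*
2. *Some admissible energy realizes (1) on all regular graphs.*
3. *There are $z_a>0$ with $W_{ab}z_b=W_{ba}z_a$ for all driven channels $a,b$.*

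*When they hold, width $d$ and a quadratic edge term suffice.*

Sufficiency is a version of the classical energy of Hopfield (1984). The new content is necessity, which says that widening never buys exact equivalence. For example, when $d\ge3$ the matrices in condition 3 form a null set, whereas Theorem 2 covers a neighborhood of zero for each $\Delta$. Necessity follows from a reciprocity property of the linearized layers.

**Lemma 8.** *Suppose an admissible energy realizes (1) on all regular graphs. Let $\sigma$ be differentiable at $u^-$ and $u^+$, with $\sigma(u^-)\ne\sigma(u^+)$. For $\alpha\in\{u^-,u^+\}^d$, let $D_\alpha=\operatorname{diag}\sigma'(\alpha)$ and let $\mathcal R_\alpha$ be the row space of $WD_\alpha$. Then the spaces $\mathcal R_\alpha$ carry inner products such that, for all $\alpha,\beta$,*

$$\langle vWD_\beta,\,v'\rangle_\beta=\langle v,\,v'WD_\alpha\rangle_\alpha\qquad(v\in\mathcal R_\alpha,\ v'\in\mathcal R_\beta).\tag{7}$$

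The difficulty is that a nonsmooth energy may sit on a kink at every symmetric configuration, so it cannot be linearized there. We instead use dense graphs of low rank and Gaussian integration by parts (Stein, 1981), a device also used for low-rank recurrent networks by Mastrogiuseppe and Ostojic (2018). This yields an exactly symmetric linear system whose bounds involve no second derivatives of the energy.

### 5.2 Linear Activations

For the identity activation, Lemma 8 makes $W$ self-adjoint on its row space, so its eigenvalues are real. This is at odds with the theorem in Section 6.1 of Yang et al. (2021). That theorem asserts, for any $W$, the existence of $Y'$ arbitrarily close to $Y^*$ with

$$Y'Q=PY'QW^s+X\tilde W,\qquad Q\text{ right-invertible},\quad W^s\text{ symmetric}.$$

Its proof treats a complex diagonal matrix as Hermitian, and the statement fails even on a fixed graph.

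Let $W$ be a $2\times2$ contraction with nonreal eigenvalues. Choose a graph and a column $v$ with $v,Pv,P^2v,P^3v$ independent, and set $Y^*=[v,P^2v]$ and $X=Y^*-PY^*W$. Then $[PY',X]$ has full column rank for $Y'$ near $Y^*$. Multiplying the asserted equation by a right inverse of $Q$ gives $Y'=PY'W'+XC$ for some $W'$ and $C$. Substituting back gives $W'Q=QW^s$, so $W'$ has real eigenvalues. But full column rank forces $W'\to W$ as $Y'\to Y^*$, a contradiction.

## 6 Conclusions

Whether an IGNN minimizes a graph energy depends on more than the symmetry of its weights:

- With bounded degree, a convex sorting energy realizes weakly coupled asymmetric IGNNs and arbitrary feedforward graph convolutional networks exactly, and their layers descend it.
- For sharp realizations, the admissible coupling strength is of order $1/\Delta$. Under the hypotheses of Theorem 5, the least width is $(\Delta+1)d$.
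- With a single energy for all degrees, symmetry up to channel scaling is necessary and sufficient, whatever the width or smoothness.

Two questions remain open. We have not determined the constant in the threshold, which asymptotically lies between $1$ and $4$. Nor do we know whether a degree-aware convex energy that is *not* sharp can realize strongly coupled asymmetric IGNNs at a fixed degree.

## Appendix A. Notation Used in Proofs

For vectors, $|\cdot|$ is the Euclidean norm, and $e_a$ is the $a$-th coordinate row vector. We write $\nabla_1U$, $\nabla_{11}U$ and $\nabla_{12}U$ for derivatives in the indicated arguments, and $[q]=\{1,\dots,q\}$. Auxiliary symbols are local to each proof.

## Appendix B. Proofs Related to the Construction

### B.1 Proof of Lemma 1

Since $\sum_k(n+1-2k)=0$, the left side equals $\sum_kq_k(s_k)$, where

$$q_k(s)=\sum_j|s-t_j|+(n+1-2k)s.$$

To the right of $t_{(k)}$, the slope of $q_k$ is at least $k-(n-k)+(n+1-2k)=1$. To the left, it is at most $(k-1)-(n-k+1)+(n+1-2k)=-1$. Thus $q_k(s)\ge q_k(t_{(k)})+|s-t_{(k)}|$.

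Finally, $\Gamma(t)=\sum_k(2k-n-1)t_{(k)}$, so $\sum_kq_k(t_{(k)})=2\Gamma(t)-\Gamma(t)=\Gamma(t)$. ∎

### B.2 Proof of Theorem 2

***Convexity.*** The derivative of $\psi+\sigma$ is $2\sigma'-1$ to the left of $\bar u$ and $1$ to the right. The derivative of $\psi-\sigma$ is $-1$ to the left and $1-2\sigma'$ to the right. Both are nondecreasing, so

$$\chi(y,u)=\max\{y+(\psi-\sigma)(u),\ -y+(\psi+\sigma)(u)\}$$

is convex. Every term of (4) is therefore a convex function of linear expressions. Also $|\sigma'|+|\psi'|=1$ almost everywhere, which gives

$$|\sigma(u)-\sigma(u')|+|\psi(u)-\psi(u')|\le|u-u'|.\tag{8}$$

***Eliminating the slots.*** Move the slots from $S(Y)$ to $S$. By Lemma 1, the edge terms and unused-slot penalties together rise by at least $\|S-S(Y)\|$. By (8), the $\chi$ terms change by at most

$$\Delta\sum_i\sum_{k\le n_i}\big\|(s_i^k-s_i^k(Y))W\big\|\le\gamma\|S-S(Y)\|.$$

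Hence

$$\ell(Y,S)\ge\ell(Y,S(Y))+(1-\gamma)\|S-S(Y)\|,\tag{9}$$

and $E(Y)=\ell(Y,S(Y))$. Sorting preserves sums, so $E(Y)=\Delta\|Y-T(Y)\|_{\mathcal G}+R(Y)$, where

$$R(Y)=\sum_{i,a}c_a\Big[\Delta n_i\,\psi\big((PYW+X)_{ia}\big)+\Gamma\big((y_{ja})_{j\sim i}\big)\Big].$$

***The residual dominates $R$.*** On $\mathbb R^n$, the function $\Gamma$ is $(n-1)$-Lipschitz for the $\ell_1$ norm. Also $\|PZ\|_{\mathcal G}\le\sum_i\sum_{j\sim i}\|z_j\|=\|Z\|_{\mathcal G}$. Together with (8), these give

$$\Delta\|T(Y)-T(Y')\|_{\mathcal G}+|R(Y)-R(Y')|\le(\gamma+\Delta-1)\|Y-Y'\|_{\mathcal G}.\tag{10}$$

Taking $Y'=Y^*$ and using $T(Y^*)=Y^*$,

$$E(Y)-E(Y^*)\ge\Delta\|Y-Y^*\|_{\mathcal G}-\Delta\|T(Y)-T(Y^*)\|_{\mathcal G}-|R(Y)-R(Y^*)|\ge(1-\gamma)\|Y-Y^*\|_{\mathcal G}.$$

With (9), this proves (5). Taking $Y'=T(Y)$ in (10) gives $E(T(Y))\le R(Y)+(\gamma+\Delta-1)\|Y-T(Y)\|_{\mathcal G}$, which is (6). ∎

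## Appendix C. Proofs Related to Optimality

### C.1 Proof of Proposition 4

Choose $u$ with $\delta=\sigma'(u)>0$, and the constant input for which all pre-activations equal $u$. The minimizer is a constant state $\bar h$, the same on every cycle. At this point, let $A=\nabla_h^2V+\nabla_{11}U\succ0$ and $B=\nabla_{12}U$. The matrix $B$ is symmetric because $U$ is.

Perturb the input along an eigenvector of $P$ with eigenvalue $\lambda$. Differentiating (1) and the optimality condition gives

$$\delta(I-\lambda\delta W)^{-1}=F(A+\lambda B)^{-1}C,$$

where $F=-\nabla_{xh}V$ and $C=\nabla g$ do not depend on $\lambda$. Cycles supply infinitely many $\lambda$, so this is an identity of rational functions. The right side has only real poles, and the left side has a pole at $1/(\delta w)$ for each nonzero eigenvalue $w$ of $W$. ∎

### C.2 Proof of Theorem 5

Label the center $0$ and the leaves $1,\dots,\Delta$. Write $\ell=\sum_{j=0}^\Delta F_j$, where $F_0(h_0,x_0)$ is the center's node term, and $F_j(h_0,h_j,x_j)$ collects the node and edge terms of leaf $j$. Let $\theta_j(X)$ be the value of $F_j$ at the chosen minimizer $H^*(X)$. It is locally Lipschitz.

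The map from $X$ to the pre-activations is a bi-Lipschitz bijection, with inverse $Z\mapsto Z-P\sigma(Z)W$. The set $\{\sigma'>0\}$ has positive measure. By Rademacher's theorem, we may fix $X$ where $H^*$ and all $\theta_j$ are differentiable and the diagonal slope matrices $D_j$ of all nodes are positive. Differentiating (1) gives

$$dy_0\Big(I-\tfrac1\Delta\sum_{j\ge1}WD_jWD_0\Big)=dx_0\,D_0+\tfrac1\Delta\sum_{j\ge1}dx_j\,D_jWD_0.$$

The matrix on the left is invertible by contractivity. So $dy_0=\sum_jdx_jM_j$ with every $M_j$ invertible.

For $|\eta|\le\kappa$, sharpness shows that $H^*(X)$ also minimizes $\ell-\eta\cdot g(h_0)$. By the subdifferential sum and chain rules (Rockafellar, 1970, Theorems 23.8 and 23.9), each $F_j$ has a subgradient with components $p_j^\eta$ in $h_0$, $q_j^\eta$ in $x_j$, and zero in the leaf state, such that $\sum_jp_j^\eta\cdot z=\eta\cdot g(z)$ for all $z$.

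The subgradient inequality along $X'\mapsto(H^*(X'),X')$ is tight at $X$. Differentiating it there gives

$$d\theta_j=p_j^\eta\cdot dh_0+q_j^\eta\cdot dx_j.$$

Subtracting the case $\eta=0$ shows that the linear form $(p_j^\eta-p_j^0)\cdot dh_0$ involves only $dx_j$. These forms sum to $\eta\cdot dy_0$, so the $j$-th equals $\eta\cdot(dx_jM_j)$. Thus $dh_0=0$ forces $dx_j=0$ for every $j$. The derivative of $h_0$ is injective on $\mathbb R^{(\Delta+1)d}$, so $d'\ge(\Delta+1)d$. ∎

### C.3 Proof of Theorem 6

***The graphs.*** Let $q=\lfloor\Delta/2\rfloor$ and $R\ge1$. The butterfly graph has nodes $(j,s)$ with $0\le j\le R$ and $s\in[q]^R$. It joins $(j-1,s)$ to $(j,s')$ when $s$ and $s'$ agree outside position $j$. Its degrees are at most $2q$.

Assign $(j,s)$ to the class $s_1\cdots s_j$. The classes form a $q$-ary tree of height $R$. Each node has one neighbor in each child class and $q$ neighbors in the parent class.

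***The inputs.*** Let $W\mathbf e=w\mathbf e$ with $w\ne0$ and $|\mathbf e|=1$. Take a constant input whose pre-activations lie in the interior of the interval where $\sigma$ has slope one. For a labelling $\tau\in\{0,1\}^{[q]^R}$ of the leaves, add $\tau(s)\xi$ to the input at $(R,s)$. Here $\xi$ is a real row vector with $\xi\mathbf e\ne0$. By contractivity, it can be fixed, independently of $R$ and $\tau$, so small that all pre-activations stay in that interval.

The fixed point is constant on classes. By linearity and the symmetry of the tree, its value on the root class is $\bar y+m(\tau)z_0$, where $\bar y$ is the unperturbed value and $m(\tau)$ is the mean label. When all labels are $1$, the deviations $z_j$ at level $j$ satisfy

$$z_0=z_1W,\qquad 2z_j=(z_{j-1}+z_{j+1})W\quad(0<j<R),\qquad z_R=z_{R-1}W+\xi.$$

Multiplying by $\mathbf e$ and using induction gives $|z_j\mathbf e|\le(1+2/|w|)^j|z_0|$. Therefore

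$$|z_0|\ge\tfrac12|\xi\mathbf e|\,(1+2/|w|)^{-R}.\tag{11}$$

***Reduction to the tree.*** Given any states $H$, draw $s\in[q]^R$ uniformly. Give every node of a class $p$ of length $j$ the state of $(j,\,p\,s_{j+1}\cdots s_R)$. These representatives form a copy of the tree in which each node and each edge is uniform within its class. The expected energy is therefore $\ell(H)$. Hence $v(\tau)\triangleq q^{-R}\min\ell$ is attained by class-constant states.

View a labelled tree of height $k+1$ as a tuple $\tau=(\tau_1,\dots,\tau_q)$ of trees of height $k$. Let $F_\tau(h)$ be the infimum of the energy of the corresponding subtree over class-constant states with root state $h$, divided by the size of its root class. Then

$$F_\tau=V_k+\frac1q\sum_j\mathcal M_kF_{\tau_j},\qquad(\mathcal M_kF)(h)=\inf_{h'}\{qU_k(h,h')+F(h')\},\tag{12}$$

where $V_k$ and $U_k$ are the node and edge terms at that level. The operator $\mathcal M_k$ is monotone and concave. At height $R$, we have $v(\tau)=\min F_\tau$, and (3) gives

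$$F_\tau(h)\ge v(\tau)+\kappa\,|g(h)-\bar y-m(\tau)z_0|.\tag{13}$$

For shorter trees, define $v(\tau)=v((\tau,\dots,\tau))$ recursively.

***Trading neighbors.*** Put $\kappa_k=\frac\kappa q|z_0|(q-1)^{R-1-k}$. We claim that every tuple $\tau$ of trees of height $k<R$ satisfies

$$\Phi_k(\tau)\triangleq v(\tau)-\frac1q\sum_jv(\tau_j)-\kappa_k\,\Gamma\big(m(\tau_1),\dots,m(\tau_q)\big)\ \ge\ 0.\tag{14}$$

We use downward induction on $k$. Fix $j\ne l$ and let $\delta=|m(\tau_j)-m(\tau_l)|$. Obtain $\tau^+$ by overwriting $\tau_l$ with $\tau_j$, and $\tau^-$ by doing the reverse. The mean labels of these two trees are $m(\tau)\pm\delta/q$ in some order, and (12) gives $F_\tau=\frac12(F_{\tau^+}+F_{\tau^-})$. We first show that

$$v(\tau)-\tfrac12\big(v(\tau^+)+v(\tau^-)\big)\ge\kappa_k\delta.\tag{15}$$

For $k=R-1$, this follows from (13) for $\tau^\pm$ and the triangle inequality.

For $k<R-1$, let $\hat\tau=(\tau^+,\tau^-,\tau,\dots,\tau)$. Concavity gives $F_{(\tau,\dots,\tau)}\ge F_{\hat\tau}$, and monotonicity then gives $v(\tau)\ge v(\hat\tau)$. The value of $\Gamma$ for $\hat\tau$ is $2(q-1)\delta/q$. By the inductive hypothesis,

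$$v(\tau)\ge\frac{v(\tau^+)+v(\tau^-)+(q-2)v(\tau)}q+\kappa_{k+1}\frac{2(q-1)\delta}q,$$

which rearranges to (15).

Now average over the two moves $\tau\to\tau^\pm$. The sum $\sum_jv(\tau_j)$ is unchanged, and $\Gamma$ decreases by exactly $\delta$. Thus (15) says that $\Phi_k(\tau)\ge\frac12(\Phi_k(\tau^+)+\Phi_k(\tau^-))$.

Repeating the move with a random pair and a random sign is the process of Moran (1958). It has finitely many states and is almost surely absorbed at a constant tuple, where $\Phi_k=0$. Since $\Phi_k$ is a bounded supermartingale along it, (14) follows.

***Conclusion.*** Apply (14) with $k=0$ and $\tau=(1,0,\dots,0)$. Since $v\ge0$,

$$v(\tau)\ge\frac\kappa q|z_0|(q-1)^R.$$

Giving all nodes one fixed state shows that $v(\tau)\le C(R+1)$, with $C$ independent of $R$. Using (11) and letting $R\to\infty$ yields $q-1\le1+2/|w|$. ∎

## Appendix D. Proofs Related to Fixed-Point Equivalency

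### D.1 Proof of Lemma 8

Call the elements of $\mathcal A=\{u^-,u^+\}^d$ *types*, and let $k=2^d$. Put $\bar y_\alpha=\sigma(\alpha)$, and give nodes of type $\alpha$ the input $x_\alpha=\alpha-\frac1k\sum_\beta\bar y_\beta W$. Write $V_\alpha=V(\cdot\,;x_\alpha)$, and let $\mu>0$ be a common strong convexity constant.

We may assume $U,V_\alpha\ge0$. To arrange this, subtract an affine minorant $l(h)+l(h')$ from $U$, and add $l$ and a constant to $V$.

***Step 1: Dense graphs.*** Let $\Omega=\mathcal A\times\mathbb B$, where $\mathbb B$ is a Euclidean ball with a probability density to be chosen in Step 2. Let $\pi$ be the product measure that is uniform on $\mathcal A$. A *kernel* is a symmetric measurable function $K:\Omega^2\to[\frac12,\frac32]$ with $\int K(\omega,\cdot)\,d\pi=1$. Define

$$\ell_K(h)=\int V_\alpha(h(\alpha,u))\,d\pi+\frac12\iint K(\omega,\omega')\,U(h(\omega),h(\omega'))\,d\pi\,d\pi.$$

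First let $K$ be a rational step kernel on $N$ cells of equal measure, each within one type. Choose $\Delta$ so that all $\Delta K_{ij}/N$ are integers. Replace each cell by $M>\Delta$ nodes, with $M$ even, and give each node of cell $i$ exactly $\Delta K_{ij}/N$ neighbors in cell $j$. This is a simple regular graph.

By Jensen's inequality, its minimizer is constant on cells and coincides with the minimizer $h_K$ of $\ell_K$. Hence $y=g(h_K)$ satisfies

$$y(\omega)=\sigma\big((Ky)(\omega)\,W+x_\alpha\big),\qquad\omega=(\alpha,u),\tag{16}$$

where $K$ acts as an integral operator.

These minimizers are uniformly bounded. Using one fixed feasible state per type gives $\min\ell_K\le C_0$. The local energies $\epsilon_i=V_\alpha(h_i)+\frac1N\sum_jK_{ij}U(h_i,h_j)$ have mean at most $2C_0$, so each type has a cell $i'$ with $\epsilon_{i'}\le2kC_0$. For any cell $i$ of that type, switching a single node to the state $h_{i'}$ cannot lower the energy. Since $K_{ij}\le3K_{i'j}$, this gives $\epsilon_i\le3\epsilon_{i'}$. Coercivity of $V_\alpha$ now yields $|h_i|\le R_0$, where $R_0$ does not depend on $K$ or $\mathbb B$.

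It follows that the subgradients of $U$ in the optimality conditions are uniformly bounded, and hence so are those of $V_\alpha-\frac\mu2|\cdot|^2$. Replace each of these convex functions $f$ by its Lipschitz envelope $\inf_z\{f(z)+L|\cdot-z|\}$. A subgradient of norm at most $L$ remains a subgradient of the envelope, so for large $L$ none of the minimizers changes. Also compose $g$ with the projection onto the ball of radius $R_0$. From now on, $U$, $V_\alpha-\frac\mu2|\cdot|^2$ and $g$ are globally $L$-Lipschitz, with $L$ independent of $K$ and $\mathbb B$.

Every kernel now has a unique minimizer $h_K\in L^2$, and strong convexity gives

$$\mu\|h_K-h_{K'}\|_2\le L\|K-K'\|_2.$$

Every kernel is an $L^2$ limit of rational step kernels: average over finer cells, then perturb within the rational polytope of step kernels. Thus (16) holds for every kernel.

***Step 2: Test kernels.*** For each channel $a$, choose $\zeta^a\in\mathbb R^{\mathcal A}$ with $\sum_\beta\zeta_\beta^a=0$ and $\sum_\beta\zeta^a_\beta\bar y_\beta=e_a$. This is possible because $\sigma(u^-)\ne\sigma(u^+)$. A *word* is a sequence $\mathsf w=(a;\alpha_0,\dots,\alpha_m)$, and its value is

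$$\operatorname{val}(\mathsf w)=e_aWD_{\alpha_0}WD_{\alpha_1}\cdots WD_{\alpha_m}.$$

Fix finitely many words. For each, take a separate path whose vertices have types $\alpha_0,\dots,\alpha_m$. Let $r$ be the total number of vertices and $\alpha(p)$ the type of vertex $p$. Set $\zeta^{(p)}=\zeta^a$ if $p$ is the first vertex of a word with channel $a$, and $\zeta^{(p)}=0$ otherwise.

Let $\mathbb B\subset\mathbb R^r$ be the centered ball of radius $R_1$, and let $\mathbb E$ denote expectation under the standard Gaussian conditioned on $\mathbb B$. Put $\vartheta(u)=1-e^{(|u|^2-R_1^2)/2}$, and choose $R_1$ so that $s=\mathbb E\vartheta\ge\frac12$. Define $\mathbb E'F=\mathbb E[\vartheta F]/s$, so that $\mathbb E'F\le2\,\mathbb EF$ for $F\ge0$. Since $\vartheta$ vanishes on the boundary, integration by parts gives

$$\mathbb E[u_pF(u)]=s\,\mathbb E'[\partial_pF(u)].\tag{17}$$

Let $\varphi_p(\alpha,u)=\mathbf 1\{\alpha=\alpha(p)\}\,u_p$. For $\omega=(\alpha,u)$ and $\omega'=(\beta,v)$, set

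$$K(\omega,\omega')=1+\frac{k\lambda}s\sum_p\sum_{p'\sim p}\varphi_p(\omega)\varphi_{p'}(\omega')+kt\sum_p\Big(\varphi_p(\omega)\zeta^{(p)}_\beta+\zeta^{(p)}_\alpha\varphi_p(\omega')\Big).$$

This is a kernel for small $\lambda,t>0$. Up to a term depending only on $\alpha$, the value $(Kf)(\omega)$ equals

$$\sum_p\varphi_p(\omega)\Big[\frac\lambda s\sum_{p'\sim p}\mathbb E\big[v_{p'}f(\alpha(p'),v)\big]+t\sum_\beta\zeta^{(p)}_\beta\,\mathbb Ef(\beta,v)\Big].\tag{18}$$

***Step 3: Response of the IGNN.*** At $t=0$, the solution of (16) is $\bar y_\alpha$, with pre-activation $\alpha$. By contractivity, $y=\bar y+O(t)$ uniformly on $\Omega$. So $\eta_p=\frac1{ts}\mathbb E[u_p\,y(\alpha(p),u)]$ stays bounded as $t\to0$.

Expand $\sigma$ to first order at $\alpha$, and use (18) together with $\mathbb E[u_pu_{p'}]=s\,\mathbf 1\{p=p'\}$. This gives

$$\eta_p=\Big(\lambda\sum_{p'\sim p}\eta_{p'}+\sum_\beta\zeta^{(p)}_\beta\bar y_\beta\Big)WD_{\alpha(p)}+o(1)\qquad(t\to0).$$

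Solve this by a Neumann series. At the last vertex $p$ of the path for $\mathsf w$,

$$\lim_{t\to0}\eta_p=\lambda^m\big(\operatorname{val}(\mathsf w)+O(\lambda)\big).\tag{19}$$

***Step 4: Response of the energy.*** Mollify $U$, $V_\alpha-\frac\mu2|\cdot|^2$ and $g$ at scale $\varepsilon$ with radial mollifiers, keeping the same names. This preserves convexity, symmetry and the constants $\mu,L$. It changes $\ell_K$ and $g$ uniformly by $O(\varepsilon)$. The new minimizer $h$ therefore has $g(h)\to y$ in $L^2$ as $\varepsilon\to0$. It satisfies

$$\nabla V_\alpha(h(\omega))+\int K(\omega,\omega')\,\nabla_1U(h(\omega),h(\omega'))\,d\pi(\omega')=0.\tag{20}$$

Let $A(\omega)=\nabla^2V_\alpha+\int K\,\nabla_{11}U\,d\pi\succeq\mu I$, evaluated at the same states. By the implicit function theorem, (20) defines a smooth version of $h(\alpha,\cdot)$ on $\mathbb B$.

Let $\mathcal H_\alpha$ be the Hilbert space of functions $f:\mathbb B\to\mathbb R^{d'}$ with inner product $\mathbb E'[f(u)A(\alpha,u)f'(u)^\top]$. Define operators $B_{\alpha\beta}:\mathcal H_\alpha\to\mathcal H_\beta$ and $C_\alpha:\mathcal H_\alpha\to\mathbb R^d$, and vectors $f_{a,\alpha}\in\mathcal H_\alpha$, by

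$$\begin{aligned}
\langle B_{\alpha\beta}f,f'\rangle&=-\mathbb E'_u\mathbb E'_v\big[f(u)\,\nabla_{12}U(h(\alpha,u),h(\beta,v))\,f'(v)^\top\big],\\
C_\alpha f&=\mathbb E'\big[f(u)\,\nabla g(h(\alpha,u))\big],\\
f_{a,\alpha}(u)&=-\sum_\beta\zeta^a_\beta\,\mathbb E_v\big[\nabla_1U(h(\alpha,u),h(\beta,v))\big]A(\alpha,u)^{-1}.
\end{aligned}$$

Symmetry of $U$ gives $B_{\alpha\beta}^*=B_{\beta\alpha}$. Convexity of $U$ gives, pointwise,

$$|f\,\nabla_{12}U\,f'^\top|^2\le(f\,\nabla_{11}U\,f^\top)(f'\,\nabla_{22}U\,f'^\top).$$

Since $K\ge\frac12$, we have $\mathbb E_v'\nabla_{11}U\preceq4\,\mathbb E_v[K\nabla_{11}U]\preceq4kA(\alpha,u)$, and likewise in the other argument. By Cauchy–Schwarz and $A\succeq\mu I$,

$$\|B_{\alpha\beta}\|\le4k,\qquad\|C_\alpha\|\le L/\sqrt\mu,\qquad\|f_{a,\alpha}\|\le L\|\zeta^a\|_1/\sqrt\mu.\tag{21}$$

These bounds do not depend on the words or on $\lambda,t,\varepsilon$.

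Put $\dot h_p=\frac1t\partial_ph(\alpha(p),\cdot)$. Differentiate (20) in $u_p$, and use (18) and then (17). The result is the exact linear system

$$\dot h_p=\lambda\sum_{p'\sim p}B_{\alpha(p')\alpha(p)}\dot h_{p'}+f_p,$$

where $f_p=f_{a,\alpha_0}$ at the first vertex of a word and $f_p=0$ elsewhere. Write $f_{\mathsf w}=B_{\alpha_{m-1}\alpha_m}\cdots B_{\alpha_0\alpha_1}f_{a,\alpha_0}$. By (21), the last vertex of the path for $\mathsf w$ has

$$\dot h_p=\lambda^m\big(f_{\mathsf w}+O(\lambda)\big),$$

uniformly in $t$ and $\varepsilon$. By (17), $C_{\alpha(p)}\dot h_p=\frac1{ts}\mathbb E[u_p\,g(h(\alpha(p),u))]$, which tends to $\eta_p$ as $\varepsilon\to0$.

Compare this with (19), choosing first $\lambda$, then $t$, then $\varepsilon$ small. For every integer $J$ we obtain a system satisfying (21) and $B_{\alpha\beta}^*=B_{\beta\alpha}$ in which

$$|C_{\alpha_m}f_{\mathsf w}-\operatorname{val}(\mathsf w)|\le1/J\qquad\text{for all words with }m\le J.$$

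***Step 5: Removing the hidden variables.*** By (21) and a diagonal argument, there is a subsequence $J\to\infty$ along which $\langle f_{\mathsf w},f_{\mathsf w'}\rangle$ converges for all words with the same last type. The limits define Hilbert spaces, again denoted $\mathcal H_\alpha$, that are densely spanned by the $f_{\mathsf w}$ ending in $\alpha$.

The bounds (21) and the adjoint relation pass to the limit on finite linear combinations. So $B_{\alpha\beta}f_{\mathsf w}=f_{\mathsf w\beta}$ and $C_\alpha f_{\mathsf w}=\operatorname{val}(\mathsf w)$ define bounded operators, with

$$B_{\alpha\beta}^*=B_{\beta\alpha},\qquad C_\beta B_{\alpha\beta}f=(C_\alpha f)WD_\beta,\qquad\operatorname{range}C_\alpha=\mathcal R_\alpha.$$

The second identity shows that each $B_{\alpha\beta}$ maps $\ker C_\alpha$ into $\ker C_\beta$. By the first, it also maps $(\ker C_\alpha)^\perp$ into $(\ker C_\beta)^\perp$. Transport the inner product along the bijection $C_\alpha:(\ker C_\alpha)^\perp\to\mathcal R_\alpha$. The adjoint relation becomes (7). ∎

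### D.2 Proof of Theorem 7

That 1 implies 2 is immediate.

***2 implies 3.*** Since $\sigma$ is Lipschitz and non-affine, there are differentiability points with $0\le\sigma'(u^-)<\sigma'(u^+)$. Take $\sigma'(u^-)=0$ if possible. Monotonicity and $\sigma'(u^+)>0$ give $\sigma(u^-)\ne\sigma(u^+)$, so Lemma 8 applies.

Suppose $\sigma'(u^-)=0$. For a driven channel $a$, let $\alpha$ have $u^+$ in position $a$ and $u^-$ elsewhere. Then $\mathcal R_\alpha$ is spanned by $e_a$, and we put $z_a=\langle e_a,e_a\rangle_\alpha>0$. For two driven channels, (7) reads $\sigma'(u^+)W_{ab}z_b=\sigma'(u^+)W_{ba}z_a$.

Otherwise $W$ and all $D_\alpha$ are invertible, so $\mathcal R_\alpha=\mathbb R^d$. In terms of the Gram matrices $G_\alpha\succ0$, (7) reads

$$WD_\beta G_\beta=G_\alpha D_\alpha W^\top\qquad\text{for all }\alpha,\beta.$$

Hence $Z=D_\beta G_\beta$ does not depend on $\beta$, and $WZ$ is symmetric. Every $D_\alpha^{-1}Z=G_\alpha$ is symmetric too. Subtracting this for two types that differ only in channel $a$ shows that $e_a^\top e_aZ$ is symmetric. As this holds for every $a$, the matrix $Z$ is diagonal. Its entries are positive because $G_\alpha\succ0$, which gives condition 3.

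***3 implies 1.*** Assign positive values $z_a$ to the undriven channels as well, and let $Z=\operatorname{diag}(z)$. Let $M$ be the symmetric matrix with $M_{ab}=W_{ab}z_b$ whenever $b$ is driven, and $M_{ab}=0$ when neither channel is driven.

The driven block of $Z^{-1/2}MZ^{-1/2}$ is symmetric and similar to the driven block of $W$. The latter has spectral radius less than one, because the other columns of $W$ vanish. The remaining entries tend to zero as the undriven $z_a$ grow. We can therefore arrange that $\theta=\|Z^{-1/2}MZ^{-1/2}\|_2<1$.

Every nondecreasing 1-Lipschitz function on $\mathbb R$ is the proximal operator of a proper lower semicontinuous convex function (Combettes and Pesquet, 2007). Write $\sigma=\operatorname{prox}_\phi$, and set

$$U(y,y')=\tfrac\theta2\big(yZy^\top+y'Zy'^\top\big)-yMy'^\top,$$

$$V(y;x)=\tfrac{1-\theta}2\,yZy^\top+\sum_{b\text{ driven}}z_b\big(\phi(y_b)-x_by_b\big),$$

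with $V=+\infty$ unless $y_b=\sigma(x_b)$ for all undriven $b$. With the identity readout, this energy is admissible.

For a driven channel $b$, the optimality condition at node $i$, divided by $n_iz_b$, is

$$(PYW+X)_{ib}\in y_{ib}+\partial\phi(y_{ib}).$$

This is (1) in channel $b$, and the constraint gives (1) in the undriven channels. ∎
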